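# Vaccination by unannounced lottery minimises infections under rational social distancing: exactly at moderate prevalence, asymptotically at high infection cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaccines reach a population gradually, so a health authority controls how much each person knows about their own vaccination date. We ask how this control should be used in the SIR social distancing game of Schnyder et al., with identical individuals, quadratic distancing costs and no discounting. A limited supply of a perfect vaccine is given to susceptibles. The authority may use any allocation rule that does not depend on individual behaviour, and may send any private messages about it.

Let $\alpha$ be the cost of infection and $R$ the basic reproduction number. We prove that, among all equilibria of all such schemes in which prevalence never exceeds $2R/\alpha$, one equilibrium of a lottery without advance notice minimises the infections up to every date, the infection peak and the total cost. This holds whether the launch date is known or is random with non-decreasing hazard rate. For $R\le1.58$ and a small initial outbreak the prevalence condition is automatic.

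For a known supply we only need the initial prevalence $i_0$ to be at most $2R/\alpha$. Then no scheme that uses doses as they arrive beats the lottery on total infections by more than $O_R(\log(e/i_0)/\alpha)$. For large $R$ and $\alpha$ and a suitable supply, announcing personal dates turns an epidemic that infects almost nobody into one that infects almost everybody. In that regime the lottery need not minimise cost.

## Introduction

People who expect a vaccine have a reason to avoid infection until it comes. Equilibrium social distancing has been studied for a known vaccination date [1–3] and for a random one [4–6]. Schnyder, Molina, Yamamoto and Turner [5] showed that the distribution of the date acts on individuals like a discount function. They found numerically that sharper distributions produce stronger distancing, and recommended early and clear communication of vaccine schedules.

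In their model everybody is vaccinated at the same moment, and the uncertainty comes from nature. In a gradual rollout, much of the uncertainty about one's *own* date is a policy choice. An authority can publish a queue, give short notice, release hints, or draw names as the doses arrive. Each choice gives individuals different discount functions, even though the same doses are injected on the same days. Which choice is best?

Here, we show that in two regimes the answer is to tell individuals nothing about their place in line. Theorem 1 is exact. It applies when prevalence is moderate relative to the cost of infection, and it covers the launch date distributions of [5]. Theorem 2 concerns total infections under a known supply, for every $R$, with an error that vanishes at high infection cost. Theorem 3 shows that for large $R$ the choice can decide the fate of almost the whole population.

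Work on vaccine allocation has mostly asked which types of people should come first [7–9]. We are not aware of earlier results on the optimal disclosure of personal dates in an epidemic game. The closest ideas come from queueing. Observable and unobservable queues go back to Naor [10] and to Edelson and Hildebrand [11]. Leshno [12] showed that service in random order evens out expected waits and keeps more people waiting. Che and Tercieux [13] showed that withholding queue positions is part of an optimal design. Revealed and hidden lottery numbers have recently been compared in school choice [14], and the possibility that information is socially harmful is classical [15].

The difficulty in an epidemic is that the cost of waiting is produced by the people who wait. Distancing today changes prevalence at all later times, in both directions, and this feeds back on today's incentives. We deal with this by comparing epidemics at equal numbers of recoveries. This change of variable is classical, and was used for a related game without vaccination in [16]. We show that it makes the equilibrium problem order preserving, so that Tarski's theorem [17] applies as it does in games with strategic complements [18]. At high infection cost we use a quantitative form of the known tendency of behaviour to hold the effective reproduction number near one [19].

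We first set up the game and reduce an arbitrary scheme to a few population averages. We then state the results. The longer proofs are in the Supporting Information (SI).

## Methods

### Epidemic and vaccine supply

Time is measured in infectious periods. Initially a fraction $i_0\in(0,1)$ of the population is infected and $s_0=1-i_0$ is susceptible. A susceptible individual chooses a behaviour $\kappa\in[0,R]$, where $R>1$ is the basic reproduction number, called $\kappa^*$ in [5]. They pay $(R-\kappa)^2$ per unit time and are infected at rate $\kappa i$, where $i$ is the prevalence. An infection costs $\alpha>0$. This is the utility of [5] with $\beta=1$ and no economic discounting.

The vaccine is launched at time $\theta$, and $V(t-\theta)$ doses per head have been delivered by time $t$. The function $V$ is non-decreasing and Lipschitz, vanishes on $(-\infty,0]$, and satisfies $V(T)\ge s_0$ for some fixed $T$. We consider two cases.

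* **Known supply:** $\theta=0$. A known delay can be included in $V$.
* **Random launch:** $\theta$ has a finite, non-decreasing hazard rate $\eta(t)\not\equiv0$. This includes all the distributions $p_n$ of [5].

The vaccine is perfect. People who have been infected know it and do not use a dose.

### Rollout schemes and their Nash equilibria

Each individual has a random label $\omega$, independent of $\theta$. We write $\langle\cdot\rangle$ for the average over labels at fixed $\theta$, which is the population average. Let $\mathcal G_t$ be the public history of the launch. A *scheme* consists of

* a filtration $\mathcal G_t\subset\mathcal F_t\subset\mathcal G_t\vee\sigma(\omega)$, describing what the individual has been told by time $t$, and
* a stopping time $\tau$ of this filtration, with $\theta<\tau\le\theta+T$, at which they are offered a dose.

Filtrations are augmented in the usual way. Given a $\mathcal G$-adapted prevalence, the individual chooses an $\mathcal F$-progressive behaviour to minimise

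$$
J(\kappa)=\mathbb E\int_0^\tau\psi\left[(R-\kappa)^2+\alpha\kappa i\right]dt,\qquad \psi_t=\exp\Big(-\int_0^{t\wedge\tau}\kappa i\Big).\tag{1}
$$

The unvaccinated susceptibles, the doses used and the effective reproduction number are

$$
s=s_0\langle\psi_t1_{t<\tau}\rangle,\qquad A=s_0\langle\psi_\tau1_{\tau\le t}\rangle,\qquad K=s_0\langle\kappa_t\psi_t1_{t<\tau}\rangle .
$$

An *equilibrium* is a scheme, a prevalence and an optimal behaviour such that

$$
\dot i=(K-1)i,\qquad A(t)\le V(t-\theta).\tag{2}
$$

It is *prompt* if $A(t)=V(t-\theta)$ for as long as $s>0$.

Let $r=\int_0^ti$ be the recovered fraction and $c=r+i$ the cumulative infections. Then

$$
\dot c=Ki,\qquad s+c+A=1 .
$$

In particular $r\le1$. The total number of infections is $Z=c(\infty)=r(\infty)$.

### Individual decision-making under a given scheme

Define the individual's *stake* $D$ by

$$
\psi_tD_t=\mathbb E\Big[\alpha\psi_\tau-\int_{t\wedge\tau}^\tau\psi(R-\kappa)^2\,\Big|\,\mathcal F_t\Big].\tag{3}
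$$

The stake is $\alpha$ minus the expected remaining cost, so it is what the individual would lose by being infected now. Clearly $D\le\alpha$, $D_\tau=\alpha$ and $J=\alpha-\mathbb ED_0$.

**Lemma 1.** *Let $0\le i\le1$ and $\int_0^\infty i\le1$. A behaviour is optimal if and only if, almost everywhere before $\tau$,*

$$
\kappa=(R-Di/2)_+ .\tag{4}
$$

*In that case $D$ has drift $R^2-\kappa^2$, and on $\{t<\tau\}$*

$$
D_t\ge\alpha\,\mathbb E\big[e^{-R(r(\tau)-r(t))}\mid\mathcal F_t\big]\ge\alpha e^{-R},\qquad D_t\ge\alpha-R^2\,\mathbb E[\tau-t\mid\mathcal F_t].\tag{5}
$$

*Proof.* The expected remaining wait is bounded, so $D$ is bounded. Put $H_t(k)=(R-k)^2+kD_ti(t)$. By (3) and the product rule, $D_t-\int_0^{t\wedge\tau}H(\kappa)$ is a martingale. Let $\hat\kappa$ be another behaviour, with survival probability $\hat\psi$. The product rule for $\hat\psi D$ gives

$$
J(\hat\kappa)-J(\kappa)=\mathbb E\int_0^\tau\hat\psi\,[H(\hat\kappa)-H(\kappa)]\,dt .
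$$

Hence $\kappa$ is optimal exactly when it minimises $H_t$ over $[0,R]$ almost everywhere. The same identity, conditioned on $\mathcal F_t$, then shows that $\kappa$ is optimal from time $t$ onward. Comparison with $\hat\kappa\equiv R$ and $\hat\kappa\equiv0$ gives (5). Since $D>0$, the minimiser is (4) and the minimum is $R^2-\kappa^2$. Conversely, a behaviour satisfying (4) minimises $H_t$. ∎

### The stake of the population

Define the total stake $Q$, the rate of spending on distancing $L$, and an auxiliary quantity $W$ by

$$
Q=s_0\langle\psi D1_{t<\tau}\rangle,\qquad L=s_0\langle\psi(R-\kappa)^21_{t<\tau}\rangle,\qquad W=Q+\alpha A .
$$

For $\mathcal F_t$-measurable $X$ we have $\langle X\rangle=\mathbb E[X\mid\mathcal G_t]$. Averaging (3) therefore gives

$$
W(t)=\mathbb E\Big[\alpha(1-Z)-\int_t^\infty L\,\Big|\,\mathcal G_t\Big],\qquad s_0J=\alpha s_0-W(0).\tag{6}
$$

This uses (2) but not optimality. In equilibrium, also $0\le Q\le\alpha s$, and so $W\le\alpha(1-c)$.

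Before a random launch, all averages follow one deterministic *waiting path*. Let $g(t)$ be the value of $W$ just after a launch at time $t$. The first identity in (6) is equivalent to

$$
\begin{aligned}
\dot W&=L,&&W(\infty)=\alpha(1-Z),&&\text{after the launch},\\
\dot W&=L-\eta\,(g-W),&&W\text{ bounded},&&\text{on the waiting path}.
\end{aligned}\tag{7}
$$

We say that an equilibrium has *moderate prevalence* if, almost surely,

$$
i(t)\le 2R/\alpha\quad\text{for all }t.\tag{8}
$$

The constraint $\kappa\ge0$ then never binds, even for someone about to be vaccinated. Let $\sigma^2$ be the variance of the stake among unvaccinated susceptibles. Under (8), eq. (4) gives

$$
K=Rs-\frac{Qi}2,\qquad L=\frac{i^2}4\Big(\frac{Q^2}s+s\sigma^2\Big).\tag{9}
$$

Here and below, $K=L=0$ when $s=0$. Thus, for a given total stake, unequal prospects add to the cost of distancing and remove no contacts.

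### Special schemes

In the *lottery*, each dose goes on delivery to a randomly drawn unvaccinated susceptible. There are no messages, and $\tau$ has hazard rate $h=\dot A/s$. In the *announced queue*, defined for known supply, doses are used promptly and everybody learns their date at time zero, so that $\mathcal F_t=\sigma(\tau)$.

**Lemma 2.** *Suppose that $\mathcal G$-adapted paths satisfy (2), (7) and*

$$
\begin{gathered}
A=\min\{V(t-\theta),1-c\},\qquad s=1-c-A,\qquad Q=W-\alpha A\in[0,\alpha s],\\
K=ks,\qquad L=s(R-k)^2,\qquad k=\big(R-Qi/(2s)\big)_+ .
\end{gathered}
$$

*Then they describe a lottery equilibrium with behaviour $k$.*

*Proof.* Give $\tau$ the hazard rate $h=\dot A/s$. Since $\dot s=-(ki+h)s$, the behaviour $k$ reproduces $s$, $A$, $K$ and $L$. Also $\tau\le\theta+T$, because $s(\theta+T)=0$. All waiting individuals have the same stake, which equals $Q/s$ by (6). Lemma 1 shows that $k$ is optimal. ∎

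For known supply, both special schemes have equilibria for all parameter values (SI, section A).

## Results

A star denotes a quantity in a lottery equilibrium.

### Optimal rollout at moderate prevalence

**Theorem 1.** *Let the supply be known, or let the launch be random with non-decreasing hazard rate. Suppose that some equilibrium has moderate prevalence. Then the lottery has an equilibrium with moderate prevalence such that, for every equilibrium with moderate prevalence of every scheme,*

$$
c^*(t)\le c(t)\ \text{ for all }t,\qquad \max_ti^*(t)\le\max_ti(t),\qquad J^*\le J .
$$

*The first two inequalities hold for almost every launch date. If the scheme gives susceptibles unequal stakes, in the sense that $\mathbb E\int s\sigma^2dt>0$, then $J^*<J$, and $Z^*<Z$ almost surely.*

The proof is in SI, section B. Competing schemes need not be prompt. The strict inequalities apply to the announced queue, where earlier dates carry strictly larger stakes.

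Eq. (9) explains the mechanism. In a queue, those at the front distance a lot and those at the back distance little. This is an expensive way to remove a given number of contacts. The expense lowers the value of remaining susceptible and so weakens distancing at earlier times. The theorem says that later feedback through the epidemic never reverses this loss.

Condition (8) can often be read off from the parameters.

**Proposition 1.** *Every equilibrium of every scheme has moderate prevalence in either of these cases:*

1. *$\alpha\,i^0_{\max}\le2R$, where $i^0_{\max}=\max_{r\ge0}(1-r-s_0e^{-Rr})$ is the peak without distancing or vaccine;*
2. *$R\le e/(e-s_0)$ and $\alpha i_0\le2R$.*

*Proof.* We have $dc/dr=K\le R(1-c)$, so $c\le1-s_0e^{-Rr}$. This proves case 1. In case 2 we have $1-s_0/e\le1/R$, so $r$ cannot reach $1/R$, and (5) gives $D\ge\alpha/e$. Whenever $\alpha i\ge2R$, eq. (4) gives $K\le R(1-1/e)\le1$. Hence $i$ cannot rise above $2R/\alpha$. ∎

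For small $i_0$, case 1 covers $\alpha\le26$ at $R=2$ and $\alpha\le19$ at $R=4$. Case 2 covers $R\le1.58$ with any infection cost up to $2R/i_0$.

### Optimal rollout at high infection cost

Without (8), some individuals may isolate completely and (9) fails. The conclusion about total infections survives up to a small error. Put

$$
\Lambda=\log(e/i_0).
$$

**Theorem 2.** *For every $R>1$ there is a constant $C_R$ with the following property. Let the supply be known and let $\alpha i_0\le2R$. Then every lottery equilibrium and every prompt equilibrium of every scheme satisfy*

$$
Z^*\le Z+C_R\,\Lambda/\alpha .
$$

The proof is in SI, section C. The constant does not depend on the supply, on the length of the rollout or on the scheme. For $i_0=1/\alpha$, for example, the error is of order $(\log\alpha)/\alpha$.

### Size of the effect

The time $t_c=\alpha/R^2$ is the longest period of complete isolation that costs no more than an infection. When $R$ is large, a lottery protects nearly everybody if the *average* remaining wait stays below $t_c$. An announced queue protects only those whose *own* wait is below $t_c$.

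**Theorem 3.** *For every $\varepsilon>0$ there is $R_\varepsilon$ such that the following holds whenever $R\ge R_\varepsilon$ and $R^2\Lambda\le\alpha\le2R/i_0$. Starred quantities refer to any lottery equilibrium, and unstarred ones to any equilibrium of the announced queue.*

1. *There is a known supply with non-decreasing delivery rate on $[0,T]$ for which $Z^*\le\varepsilon$ and $Z\ge1-\varepsilon$.*
2. *There is a known supply with constant delivery rate on $[0,T]$ for which $Z^*\le\varepsilon$ and $Z\ge\frac12-\varepsilon$. For this supply, $J^*\ge(1-\varepsilon)\alpha$ and $J\le\frac34\alpha$.*

*Proof.* Note that $t_c\ge\Lambda\ge1$. Fix $0<\gamma<1/6$ and take $V=s_0F$. Here $F$ is a distribution function on $[0,T]$, with $T\le2t_c$, whose density is non-decreasing and whose mean is at most $(1-\gamma)t_c$. In any equilibrium,

$$
\int_0^tK=t+\log\frac{i(t)}{i_0}\le3t_c\qquad(t\le2t_c).\tag{10}
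$$

*Lottery.* Its hazard rate $\dot V/s$ is at least $F'/(1-F)$, which is non-decreasing. The expected remaining wait therefore never exceeds the mean of $F$, and (5) gives $D\ge\gamma\alpha$. By (4), prevalence cannot rise above $2R/(\gamma\alpha)$. Hence

$$
Z^*=r^*(T)+i^*(T)\le(T+1)\frac{2R}{\gamma\alpha}\le\frac6{\gamma R}.
$$

*Queue.* No news arrives after time zero, so $\dot D=R^2-\kappa^2\ge R^2-R\kappa$. Let $t=(1+\gamma)t_c$. Since $0\le D\le\alpha$, everybody with $\tau>t$ has $\int_0^t\kappa\ge R\gamma t_c$. As $\psi$ is non-increasing, $\int_0^tK\ge s(t)R\gamma t_c$. With (10) we obtain

$$
1-Z\le A(t)+s(t)\le F\big((1+\gamma)t_c\big)+\frac3{\gamma R}.
$$

For part 1, take $T=(1+2\gamma)t_c$. Let $F$ spread mass $6\gamma$ uniformly on $[0,T]$ and the rest uniformly on $[(1+\gamma)t_c,T]$. Its mean is at most $(1-3\gamma)T\le(1-\gamma)t_c$, and $F((1+\gamma)t_c)\le6\gamma$.

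For part 2, take $F$ uniform with $T=2(1-\gamma)t_c$. Then $F((1+\gamma)t_c)=(1+\gamma)/(2-2\gamma)$. Using $L\ge R^2s-2RK$, the bound $s^*\ge1-F-Z^*$ and (10), we get

$$
J^*\ge\int_0^TL^*\ge\alpha\left[(1-\gamma)(1-2Z^*)-6/R\right].
$$

In the queue, an individual with date $\tau$ pays at most $\min\{\alpha,R^2\tau\}$. Promptness gives $\mathbb P(\tau\le t)\ge F(t)$, so $J\le3\alpha/4$.

Finally, choose $\gamma$ small and then $R$ large. ∎

Part 2 shows that condition (8) cannot simply be dropped from the cost inequality in Theorem 1. For a very severe and very infectious disease the lottery still prevents infections, but the isolation it induces can cost more than those infections would have.

## Conclusion and discussion

We have treated uncertainty about vaccination timing as something an authority designs. At moderate prevalence, the best equilibrium of the lottery is optimal for infections, peak and cost at once. At high infection cost and known supply, every lottery equilibrium is nearly optimal for total infections among prompt schemes. The rule itself requires no knowledge of $\alpha$, $R$ or future deliveries.

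These results do not contradict the computations of [5], which concern a date shared by everybody. They show that the advice drawn from those computations does not carry over to personal dates. With a fixed supply, good news for one person is bad news for another.

Some questions remain open. We have not proved that the lottery equilibrium is unique. The parameters of [5], $R=4$ and $\alpha=400$, lie outside Proposition 1, and our constant $C_R$ is too crude to decide that case. We have also assumed that no doses are spent on people who are already immune, and that individuals are identical. In particular, the theorems are not an argument against giving priority to vulnerable groups.

## Supporting Information

### A. Existence of equilibria for known supply

**Lottery.** Let $A=\min\{V,1-c\}$, $s=1-c-A$, $Q=W-\alpha A$ and $U=\min\{Q_+i/2,Rs\}$. Consider the system

$$
\dot r=i,\qquad\dot i=(Rs-U-1)i,\qquad\dot W=U^2/s .
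$$

It is locally Lipschitz, also at $s=0$, because $0\le U\le Rs$. If $W(0)=0$, then $W\equiv0$ and $Q(T)\le0$. If $W(0)=\alpha s_0$, then $Q(T)\ge0$. Some intermediate value therefore gives $Q(T)=0$, that is, $W(T)=\alpha(1-Z)$.

For this solution, $\alpha s-Q=\alpha(1-c)-W$ is non-increasing and ends at zero, so $Q\le\alpha s$. A negative value of $Q$ would persist until $T$, so $Q\ge0$. Lemma 2 applies.

**Announced queue.** Let $i:[0,T]\to[0,1]$ be $R$-Lipschitz. For each $\tau\le T$, solve

$$
\dot D=R^2-(R-Di/2)_+^2,\qquad D(\tau)=\alpha
$$

backwards in time. The solution stays in $(0,\alpha]$. Through (4) and (1) it defines $\kappa(t;\tau)$ and $\psi(t;\tau)$, which are continuous in $(t,\tau,i)$. Give the dates the distribution function

$$
G(t)=\min\Big\{1,\int_0^t\frac{dV(\tau)}{s_0\psi(\tau;\tau)}\Big\}.
$$

It has a bounded density, and $G(T)=1$. Put $K(t)=s_0\int_t^T\kappa\psi\,dG(\tau)$, and solve $\dot j=Ki-j$ with $j(0)=i_0$.

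Since $\int Ki\le s_0$, the function $j$ again takes values in $[0,1]$ and is $R$-Lipschitz. So $i\mapsto j$ is a continuous self-map of a compact convex subset of $C[0,T]$. By Schauder's theorem it has a fixed point. There (2) holds, the choice of $G$ makes the scheme prompt, and Lemma 1 gives optimality.

### B. Proof of Theorem 1

We use the *stage* $r\in[0,1]$ as the independent variable, and a prime denotes $d/dr$. We treat a random launch. For known supply, keep only the branch $x=0$ below and omit the waiting path.

#### Step 1. Monotone form of the equations

For arguments $(r,c,w,a)$, put $\iota=\min\{(c-r)_+,2R/\alpha\}$, $s=1-c-a$ and $q=w-\alpha a$. Define

$$
\mathcal K=\Big(Rs-\frac{\iota q_+}2\Big)_+,\qquad
\mathcal L=\frac\iota4\max_{0\le d\le\alpha}\big(2dq-d^2s\big).
$$

Both functions are non-negative and locally Lipschitz. They have the following properties.

* $\mathcal K$ is non-increasing in $w$. It is also non-increasing in $a$, because $\alpha\iota/2\le R$.
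* $\mathcal L$ is non-decreasing in $c$ and $w$. It is non-increasing in $a$, because $d^2\le2\alpha d$.
* If $s,a\ge0$, then $\mathcal L=0$ for $q\le0$, and $\mathcal L\le R\alpha$ for $w\le\alpha$.
* If $i=c-r\in(0,2R/\alpha]$ and $0\le q\le\alpha s$, then $\mathcal K=Rs-iq/2$ and $\mathcal L=iq^2/(4s)$.

By (7) and (9), an equilibrium with moderate prevalence satisfies

$$
c'=\mathcal K(r,c,W,A),\qquad W'=\mathcal L(r,c,W,A)+\frac{is\sigma^2}4-\lambda\,(g-W),\tag{S1}
$$

where $\lambda=\eta(t)/i$ on the waiting path and $\lambda=0$ after the launch.

A path *ends* at the first stage $z$ with $c(z)=z$. On all paths below, $0\le c'\le R(1-c)$. Hence $z<1$ and $c-r\le z-r$, so the elapsed time $\int dr/(c-r)$ diverges at $z$. For $r\ge z$ we set $c=z$ and $W=\alpha(1-z)$, and take the elapsed time to be infinite. There $\mathcal L=0$.

#### Step 2. Forecasts and the epidemics they produce

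A *forecast* $w$ consists of a function $w_\circ$ on $[0,1]$ for the waiting path, and a function $w_x$ on $[x,1]$ for each launch stage $x\in[0,1]$. We require that each function takes values in $[0,\alpha]$, that it becomes non-increasing when $R\alpha r$ is subtracted, and that

$$
w_x(r)\ge w_y(r)\ge w_\circ(r)\qquad(x\le y\le r).\tag{S2}
$$

These conditions are preserved by pointwise suprema and infima, so forecasts form a complete lattice.

A forecast produces a waiting path $(c_\circ,t)$ through

$$
c'=\mathcal K(r,c,w_\circ,0),\qquad t'=\frac1{c-r},\qquad c(0)=i_0,\quad t(0)=0 .
$$

Branch $x$ follows the waiting path up to stage $x$. From there it solves

$$
c'=\mathcal K(r,c,w_x,a),\qquad u'=\frac1{c-r},\qquad a=\min\{V(u),1-c\},\qquad u(x)=0,\tag{S3}
$$

where $u$ is the time since launch. Denote this branch by $(c_x,a_x)$, and the ends by $z_\circ$ and $z_x$. If $x\ge z_\circ$, the branch has already ended and $z_x=z_\circ$. The function $a_x$ is non-decreasing, since $c$ is constant once $V(u)\ge1-c$.

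**Forward comparison.** *Let path 1 solve (S3) with forecast function $w^1$. Let path 2 solve the same two differential equations with a function $w^2\le w^1$ and any doses $0\le a^2\le\min\{V(u^2),1-c^2\}$. If $c^1(x)\le c^2(x)$, then on $[x,1]$*

$$
c^1\le c^2,\qquad u^1\ge u^2,\qquad a^1\ge a^2,\qquad\mathcal L(r,c^1,\cdot,a^1)\le\mathcal L(r,c^2,\cdot,a^2).
$$

To see this, put $N(c,u)=\mathcal K(r,c,w^1,\min\{V(u),1-c\})$. This function is Lipschitz and non-increasing in $u$. We have $(c^1)'=N(c^1,u^1)$ and $(c^2)'\ge N(c^2,u^2)$. Moreover $1/(c-r)$ decreases in $c$. Hence $m=(c^1-c^2)_++(u^2-u^1)_+$ satisfies $m'\le Cm$ on every compact interval on which both paths are running, and so $m=0$ there. In particular, path 2 cannot end first. After path 1 has ended, the first two inequalities are immediate. They imply the other two.

With $V\equiv0$, the same statement compares waiting paths.

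#### Step 3. Updating the forecast

We use one elementary fact repeatedly.

**Backward comparison.** *Let $B(r,\cdot)$ be non-decreasing, and let $f_1'\le B(r,f_1)$ and $f_2'\ge B(r,f_2)$ on an interval. If $\limsup(f_2-f_1)\le0$ at the right endpoint, then $f_1\ge f_2$ throughout.* Indeed, once $f_2-f_1$ is positive it cannot decrease.

We define a new forecast $\hat w=\Phi(w)$. On the branches, let

$$
\hat w_x'=\mathcal L(r,c_x,\hat w_x,a_x),\qquad\hat w_x(1)=\alpha(1-z_x).
$$

A negative value of $\hat w_x-\alpha a_x$ would persist up to $r=1$, where this difference vanishes. Hence

$$
\alpha a_x\le\hat w_x\le\alpha(1-z_x)\le\alpha(1-c_x).\tag{S4}
$$

For $x\le y$, apply forward comparison from stage $x$, with branch $y$ or the waiting path as path 2. By (S2), $c_x\le c_y\le c_\circ$ and $a_x\ge a_y$. Backward comparison then gives $\hat w_x\ge\hat w_y$.

Put $\hat g(r)=\hat w_r(r)$. This is measurable, since $\hat g(r)-R\alpha r$ is non-increasing. On the waiting path, let

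$$
\hat w_\circ'=B(r,\hat w_\circ),\qquad B(r,f)=\mathcal L(r,c_\circ,f,0)-\frac{\eta(t(r))}{c_\circ-r}\,\big(\hat g(r)-f\big)_+\tag{S5}
$$

for $r<z_\circ$, and let $\hat w_\circ$ equal $w_e=\alpha(1-z_\circ)$ for $r\ge z_\circ$.

We check that (S5) has a unique solution that is continuous at $z_\circ$. On branch $x$ we have $d(c-x)/du\le R(c-x)$, and $c$ is constant for $u\ge T$. So $z_x-x\le e^{RT}(c_\circ(x)-x)$, which shows that $\hat g(x)\to w_e$ as $x\uparrow z_\circ$. Solve (S5) backwards from the value $w_e$ at points $r_n\uparrow z_\circ$. At any $r\le r_n$, the solution lies between

$$
w_e-R\alpha(z_\circ-r)\qquad\text{and}\qquad\max\Big\{w_e,\ \sup_{[r,z_\circ)}\hat g\Big\}.
$$

Both bounds tend to $w_e$ as $r\uparrow z_\circ$. Since $B(r,\cdot)$ is non-decreasing, the distance between two solutions does not grow backwards. The solutions therefore converge locally uniformly to a solution with limit $w_e$, and there is only one such solution.

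It is non-negative, because a negative value would persist up to $z_\circ$. On $[x,z_\circ)$ we have $\hat w_x\ge\hat g$, and so $\hat w_x'\le B(r,\hat w_x)$. Also $\hat w_x\ge w_e$ from $z_\circ$ onward. Backward comparison gives $\hat w_x\ge\hat w_\circ$. Together with (S4), this yields

$$
0\le\hat w_\circ\le\hat g\le\alpha(1-c_\circ).\tag{S6}
$$

All derivatives are at most $R\alpha$, so $\hat w$ is a forecast.

#### Step 4. The update preserves order

Let $w^1\ge w^2$. Forward comparison gives $c^1_\circ\le c^2_\circ$ and $t^1\ge t^2$. It then gives $c_x^1\le c_x^2$ and $a^1_x\ge a^2_x$ on every branch. Backward comparison gives $\hat w^1_x\ge\hat w^2_x$, and in particular $\hat g^1\ge\hat g^2$. Since $\eta$ is non-decreasing,

$$
\frac{\eta(t^1)}{c^1_\circ-r}\ge\frac{\eta(t^2)}{c^2_\circ-r}\qquad(r<z^1_\circ).
$$

Hence $B^1\le B^2$ for $r<z_\circ^1$. By (S6), $\hat w^2_\circ\le\alpha(1-c_\circ^2)\le\alpha(1-c^1_\circ)$, and the last expression equals $\hat w_\circ^1$ from $z^1_\circ$ onward. Backward comparison gives $\hat w^1_\circ\ge\hat w^2_\circ$.

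Tarski's theorem [17] states that an order preserving self-map of a complete lattice has a greatest fixed point. Call it $w^*$. It does not depend on any scheme.

#### Step 5. The greatest fixed point dominates every scheme

Fix an equilibrium with moderate prevalence, and index its branches by the stage at launch. They are defined for almost every launch date. Call a forecast *dominating* if it is at least $W$ on the waiting path and on each of these branches. Dominating forecasts form a complete lattice, with top element $w\equiv\alpha$.

This lattice is invariant under $\Phi$. To check this, repeat Step 4 with the equilibrium in the role of path 2, and with $W$ in place of both $w^2$ and $\hat w^2$.

* Forward comparison applies by (S1), since $A\le\min\{V(u),1-c\}$.
* After the launch, $W'\ge\mathcal L(r,c,W,A)$, with final value $\alpha(1-z)$.
* On the waiting path, $W'\ge\mathcal L(r,c,W,0)-\lambda(g-W)_+\ge B^1(r,W)$ almost everywhere before $z^1_\circ$, and $W\le\alpha(1-c)$.

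These are exactly the inequalities that the two comparisons need. So $\Phi$ has a dominating fixed point, and therefore $w^*$ is dominating.

#### Step 6. The fixed point is the optimal lottery equilibrium

Forward comparison gives $c^*_x\le c^*_\circ\le c_\circ\le r+2R/\alpha$, where unstarred paths now belong to the scheme. So the paths of $w^*$ have moderate prevalence. By (S4) and (S6), they satisfy $0\le Q\le\alpha s$, and the positive part in (S5) can be dropped. They depend monotonically, and hence measurably, on $x$. In calendar time they satisfy the hypotheses of Lemma 2, so they form a lottery equilibrium.

Since $w^*$ is dominating, (6) gives $J^*\le J$. Now fix a launch date, and let $x^*$ and $x$ be the stages that the two epidemics have reached by then. Since $t^*\ge t$ on the waiting path, $x^*\le x$. Hence

$$
c^*_{x^*}(r)\le c^*_x(r)\le c_x(r)\qquad\text{for all }r .
$$

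So the lottery has no greater prevalence at any stage, which proves the inequality for the peak. It also takes at least as long to reach each stage, so $r^*(t)\le r(t)$. Since $c$ is non-decreasing in $r$, we obtain $c^*(t)\le c(t)$.

#### Step 7. Strict inequalities

Let $\Delta=w^*-W\ge0$, on the waiting path or on a common branch $x$. Before the end $z^*$ of the starred path, (S1) and the comparisons above give

$$
\Delta'\le(C+\lambda)\Delta-\frac{is\sigma^2}4-\lambda(g^*-g),
$$

where $C$ is a Lipschitz constant of $\mathcal L$, and $g^*\ge g$.

Suppose $J^*=J$, so that $\Delta(0)=0$. By Gronwall's inequality, $\Delta$ and both subtracted terms vanish on the waiting path up to $z^*$. The scheme's path must also end at $z^*$. Otherwise $W(z^*)\le\alpha(1-c(z^*))<\alpha(1-z^*)$, contradicting $\Delta(z^*)=0$. So almost every branch starts with $\Delta=0$, and the same argument applies to it. Hence $s\sigma^2=0$ almost everywhere.

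If the stakes are unequal, it follows that $J^*<J$ and $\Delta(0)>0$. On both paths,

$$
K=R(1-c)-\frac{iW}2-\Big(R-\frac{\alpha i}2\Big)A .
$$

Along a common branch $x$, followed from $r=0$, this gives

$$
(c-c^*)'\ge\frac{i^*\Delta}2-C'(c-c^*)
$$

for some constant $C'$. The gap opens immediately and is still positive at $z^*_x$. Therefore $Z>z^*_x\ge z^*_{x^*}=Z^*$. ∎

### C. Proof of Theorem 2

All constants depend only on $R$. Since $Z^*\le1$, we may assume that $\alpha$ is large. The hypothesis $\alpha i_0\le2R$ gives $\log\alpha=O(\Lambda)$. For a prompt equilibrium, we call the initial time interval on which $Rs\ge1+1/\alpha$ its *main phase*.

#### Step 1. Bounds on prevalence

Put $b=2Re^R/\alpha$. By (4) and (5),

$$
Rs-\alpha i/2\le K\le Rs\,(1-i/b)_+ .\tag{S7}
$$

Hence $i\le b$ at all times. In the main phase $K\ge1$ whenever $i\le2/\alpha^2$, so $i\ge\min\{i_0,2/\alpha^2\}$. Thus $|\log i|=O(\Lambda)$ in the main phase.

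#### Step 2. Averaging

In the main phase, put $\bar D=Q/s$, $\bar k=K/s$ and $v=\dot V$. From $\dot s=-Ki-v$ and $\dot Q=L-\alpha v$ we get

$$
\dot{\bar D}=\phi-(\alpha-\bar D)\frac vs,\qquad\phi=\frac Ls+\bar k\,i\bar D\ge0 .\tag{S8}
$$

The negative term has integral at most $\alpha R$. So $\bar D/\alpha\in[e^{-R},1]$ has total variation $O(1)$, and so does $s\in[1/R,1]$. Let $f$ be a fixed smooth function of these two variables. Since $K-1=\frac d{dt}\log i$, integration by parts gives

$$
\int_If\,(K-1)\,dt=O(\Lambda),\qquad\int_If\,\alpha\dot i\,dt=O(1)\tag{S9}
$$

on every interval $I$ in the main phase, however long.

#### Step 3. Two inequalities that the lottery attains

Averaging (4) gives $\bar k\ge R-\bar Di/2$, that is,

$$
i\ge\frac2{\bar D}\Big(R-\frac1s\Big)-\frac2{\bar Ds}(K-1).\tag{S10}
$$

By convexity,

$$
\frac Ls\ge(R-\bar k)^2\ge\Big(R-\frac1s\Big)^2-\frac2s\Big(R-\frac1s\Big)(K-1).
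$$

Also $\bar k\,i=(i+\dot i)/s$. Combining these with (S10) gives

$$
\phi\ge R^2-\frac1{s^2}-\frac{2R}s(K-1)+\frac{\bar D}s\,\dot i .
$$

By (S9), there is a constant $C$ such that

$$
\int_Ii\ge\int_I\frac2{\bar D}\Big(R-\frac1s\Big)-\frac{C\Lambda}\alpha,\qquad
\int_I\phi\ge\int_I\Big(R^2-\frac1{s^2}\Big)-C\Lambda .\tag{S11}
$$

For the lottery, the reverse inequalities also hold, with the error terms added instead of subtracted. To see this, note that everybody has the same stake $D$, and that $D(0)i_0\le2R$. Whenever $Di\ge2R$ we have $K=0$, and so

$$
\frac d{dt}\log(Di)\le-1+\frac{R^2e^R}\alpha<0 .
$$

Hence $Di\le2R$ throughout the main phase, and (S10) is an equality. Moreover,

$$
\phi=R^2-\bar k^2\le R^2-\frac1{s^2}-\frac2{s^2}(K-1).
$$

Now apply (S9) again, enlarging $C$ if necessary.

#### Step 4. Little happens after the main phase

Let $t_h$ be the end of the lottery's main phase. For $t\ge t_h$, put

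$$
\xi=r^*(t)-r^*(t_h)-b-1/\alpha,\qquad y=i^*/b\in(0,1].
$$

We have $s^*(t)\le s^*(t_h)+b-[r^*(t)-r^*(t_h)]$, so $Rs^*\le1-\xi$ when $\xi\ge0$. Then (S7) gives

$$
b\,\frac{dy}{d\xi}=K^*-1\le-\max\{\xi,y\}.
$$

If $\xi$ reaches $b\log(1/b)$, then $y\le b$ at that point. From there on $dy/d\xi\le-1$, so $\xi$ can grow by at most a further $b$. Using (5) for the second estimate, we conclude that

$$
Z^*-r^*(t_h)=O(\Lambda/\alpha),\qquad\alpha-D^*(t_h)=O(\Lambda).\tag{S12}
$$

#### Step 5. The scheme cannot finish far ahead

Let $\rho=r^*-r$ and $\delta=M\Lambda/\alpha$. Here $M\ge2C$ is a large constant, with $\delta\ge b$. Suppose that $\rho(t_h)>3\delta$, and let $t_1$ be the last time before $t_h$ at which $\rho=2\delta$. On $[t_1,t_h]$ we have $A\le V=A^*$, so

$$
s-s^*\ge\rho-b\ge\delta .
$$

Both equilibria are therefore in their main phases on this interval, and both use doses at rate $v$.

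Since $\int_{t_1}^{t_h}(i^*-i)>\delta$, the first inequality in (S11) and its reverse give a time $t_2\in[t_1,t_h]$ at which

$$
\frac{\bar D}{D^*}>\frac{R-1/s}{R-1/s^*}\ge1+\frac\delta R .
$$

By (5), $\bar D-D^*>Me^{-R}\Lambda/R$ at $t_2$.

From $t_2$ onward, for as long as $\bar D\ge D^*$, we have $(\alpha-\bar D)v/s\le(\alpha-D^*)v/s^*$. Eq. (S8), the second inequality in (S11) and its reverse then give

$$
\bar D-D^*\ge\big(Me^{-R}/R-2C\big)\Lambda .
$$

For large $M$ this bound is positive, so it holds up to $t_h$. For $M$ larger still, (S12) gives $\bar D(t_h)>\alpha$, which is impossible.

Hence $\rho(t_h)\le3\delta$, and by (S12)

$$
Z^*\le r(t_h)+3\delta+O(\Lambda/\alpha)\le Z+C_R\,\Lambda/\alpha .\qquad∎
$$
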